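# The Exact Number of Solutions in Phaseless Polynomial Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Przybyłek and Siedlecki have shown that, for fixed $k$, the absolute values at $2n+1-k$ points are shared by at most $O(n^k)$ polynomials of degree at most $n$. We ask what the true number is, and find that it does not grow with $n$. Counting real polynomials up to sign, we show that the maximum is (1) three for even $n$ and two for odd $n$ when $k=1$, (2) three when $k=2$ and $n\ge205$, and (3) four when $3\le k<(2n+31)/23$. In particular, any set of more than $44n/23$ nodes leaves at most four candidates. We also show that four solutions from $2n-1$ points can exist only if $4n+1$ is a sum of two squares.

## 1 Introduction

In phaseless polynomial interpolation, an unknown polynomial $q$ of degree at most $n$ is to be recovered, up to sign, from the values $|q(x_i)|$. Over the reals, any $2n+1$ nodes suffice [2]. The recent paper [1] studies what happens below this number. It proves that no $2n$ nodes suffice, and that for fixed $k$ all rational solutions from $2n+1-k$ nodes can be listed in polynomial time. Its bound on the length of the list is $O(n^k)$ [1, Lemma 4]. Yet the worked examples in [1] have at most four solutions. This suggests two questions:

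1. Does the number of solutions really grow with $n$ or with $k$?
2. What is its exact maximum?

Let $N(n,k)$ be the largest number of real solutions, up to sign, over all choices of $2n+1-k$ real nodes and all data. We answer both questions by proving

$$
N(n,k)=\begin{cases}
2 & \text{if } k=1 \text{ and } n \text{ is odd},\\
3 & \text{if } k=1 \text{ and } n \text{ is even},\\
3 & \text{if } k=2 \text{ and } n\ge 205,\\
4 & \text{if } 3\le k<(2n+31)/23.
\end{cases}
$$

This determines $N(n,k)$ for every fixed $k$ and all large $n$. The last line even allows $k$ to be linear in $n$, and it cannot be extended to $k=n/2+1$.

In coding theory, our problem is an instance of list recovery of Reed–Solomon codes with input lists of size two, just outside the range of the Guruswami–Sudan algorithm [3]. For arbitrary nodes over large prime fields, the recent method of Brakensiek, Chen, Putterman, Zhang and Zheng [4] and Jeronimo [5] gives lists of polynomial size up to capacity. Gabizon obtained lists of linear size in a range beyond the Johnson radius (see the account in [6]). Constant list sizes are known for generic nodes [7]. Our results concern characteristic zero and the lists $\{y_i,-y_i\}$. In that setting they give the exact worst case over all nodes, which to our knowledge has not been considered before.

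Our first main result is the upper bound of four. Five solutions define a rational curve in the moduli space of six points on a line. For the weights $(1,3,3,3,3,3)/8$ this space is a Deligne–Mostow ball quotient [8], and the Schwarz lemma bounds the degree of the curve. The resulting inequality belongs to the same circle of ideas as the effective Mordell theorem over function fields [9] and Yamanoi's theorem on moving targets [10]. The choice of weights gives a short proof with a small explicit constant. A matching construction, in the spirit of Viro's patchworking [11], produces four real solutions from $2n-2$ nodes.

Our second main result concerns $2n-1$ nodes. Here four solutions define a section of a rational elliptic surface. Its self-intersection, computed as in the theory of Mordell–Weil lattices [12], represents $4n+1$ as a sum of two squares. A tangency bound of Ulmer and Urzúa [13] then shows that only $O(\sqrt n)$ of the nodes can be real.

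Section 2 fixes the notation. Section 3 treats $k=1$, Section 4 treats $k\ge3$, and Section 5 treats $k=2$.

## 2 Setting

Let $1\le k\le n$ and $m=2n+1-k$. Given distinct real nodes $x_1,\dots,x_m$ and values $y_i\ge0$, a *solution* is a pair $\pm q$ with $q\in\mathbf R_n[x]$ and $|q(x_i)|=y_i$ for all $i$. Since $m>n$, there are finitely many solutions, and $N(n,k)$ denotes their largest possible number. Deleting a node shows that $N(n,k)$ is non-decreasing in $k$.

For upper bounds we homogenise and work over $\mathbf C$. Put $d=k-1$, so that $n>d\ge0$ and $m=2n-d$. An *$(n,d)$-family* consists of $r\ge2$ binary forms $q_1,\dots,q_r$ of degree $n$, together with $m$ distinct nodes in $\mathbf P^1(\mathbf C)$. We require the squares $q_i^2$ to be pairwise distinct and to agree at every node.

Let $Z$ be a form of degree $m$ vanishing at the nodes. Then

$$
q_i^2=q_1^2+C_iZ, \tag{1}
$$

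where $C_1=0,C_2,\dots,C_r$ are pairwise distinct forms of degree $d$. The family is *reduced* if the $q_i$ have no common zero.

**Lemma 1 (Common zeros).** *A non-reduced $(n,d)$-family has $d\ge1$ and gives an $(n-1,d-1)$-family of the same size. In a reduced family no $q_i$ vanishes at a node, and $C_i-C_j$ vanishes to order at least two at every common zero of $q_i$ and $q_j$.*

*Proof.* Divide the forms by a common linear factor. Delete its zero if that is a node, and delete any one node otherwise. The new squares are distinct, have degree $2n-2$, and agree at $2n-d-1$ points. Hence $d\ge1$.

If one $q_i$ vanishes at a node, then all of them do. So in a reduced family $Z\neq0$ at the zeros of $q_i$, and the last claim follows from $q_i^2-q_j^2=(C_i-C_j)Z$. ∎

The next lemma is classical.

**Lemma 2 (Squares in a pencil).** *If a family is reduced and all $C_i$ are constant multiples of one form, then $r\le3$. In particular, every $(n,0)$-family has $r\le 3$.*

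*Proof.* Write $C_i=c_iC$. The forms $q_1^2$ and $CZ$ are coprime, so $-q_1^2/(CZ)$ is a map $\mathbf P^1\to\mathbf P^1$ of degree $2n$. Its fibre over $c_i$ is the zero set of $q_i$, which has at most $n$ points. The Riemann–Hurwitz formula gives $rn\le4n-2$. ∎

## 3 The case of $2n$ points

**Example 1 (Three solutions).** The polynomials
$$3x,\qquad x^2+2,\qquad 3x^2-6$$
have absolute value $3$ at $\pm1$ and absolute value $6$ at $\pm2$. Substitute $3T_e(x)$ for $x$, where $T_e$ is the Chebyshev polynomial of degree $e$. Each of the four nodes has $e$ distinct real preimages, so $N(n,1)\ge3$ for $n=2e$.

Multiplying the three polynomials by $x-x_0$, for a new node $x_0$, gives three solutions of degree at most $2e+1$ at $4e+1$ nodes. Hence $N(n,2)\ge3$ for every $n\ge2$.

**Theorem 1 (Solutions from $2n$ points).** *$N(n,1)=3$ for even $n$, and $N(n,1)=2$ for odd $n$.*

*Proof.* By [1, Theorem 1], Lemma 2 and Example 1, it remains to show that three solutions force $n$ to be even.

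By Lemma 1, no $q_i$ vanishes at a node. At each of the $2n$ nodes exactly one of $q_i-q_j$ and $q_i+q_j$ vanishes, so each of them vanishes at exactly $n$ nodes. Count the pairs $\{i,j\}$ with $q_i=-q_j$ at a node. Each node contributes $0$ or $2$, and the total is $3n$. ∎

## 4 The case of $2n+1-k$ points for $k\ge3$

We begin with the construction.

**Theorem 2 (Four solutions from $2n-2$ points).** *$N(n,3)\ge4$ for every $n\ge3$.*

*Proof.* Let $t>0$ be small. We place the nodes on levels $j=1,\dots,n$. A node of level $j$ has the form $\xi=\pm u_\xi t^{-j}$, where $u_\xi$ is a real unknown close to $1$. Levels $1$ and $n$ carry one positive node each. Every other level carries one node of each sign. This gives $2n-2$ distinct nodes.

For $j$ modulo $4$ define

$$
A_j(x)=\kappa_j\prod_{\operatorname{level}(\xi)\,\equiv\, j+2\text{ or }j+3}\Bigl(1-\frac x\xi\Bigr),
\qquad (\kappa_0,\kappa_1,\kappa_2,\kappa_3)=(1,\;tx,\;t^2x,\;t).
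$$

Our four polynomials are $A_0\pm A_2$ and $A_1\pm A_3$. They are distinct up to sign, because no $A_j$ is zero and their absolute values at $0$ are $1,1,t,t$. At a node $\xi$ of level $j$ we have $A_{j+1}(\xi)=A_{j+2}(\xi)=0$. So the four absolute values agree at $\xi$ provided that

$$
G_\xi(t,u):=\bigl(A_j(\xi)/A_{j-1}(\xi)\bigr)^2=1. \tag{2}
$$

For $0\le j\le n$, let $L_j(x)=\kappa_j\prod(-x/\xi)$, where the product runs over the nodes that occur in $A_j$ and have level below $j$. We claim that

$$
L_j(x)=\pm\, t^{j(j+1)/2}x^j\cdot(\text{a Laurent monomial in the }u_\xi\text{ of level below }j). \tag{3}
$$

For $j=0,1,2,3$ this is checked directly. Passing from $j$ to $j+4\le n$ adds two nodes of level $j+2$ and two of level $j+3$. This contributes $t^{4j+10}x^4$, as required.

To bound the degrees, take $j\in\{n-3,\dots,n\}$. The degree of $A_j$ is $j$ plus the number of its nodes of level above $j$. For $j=n-3,n-2,n-1,n$ that number is $3,1,0,0$ respectively. Hence all the degrees are at most $n$.

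Now let $\xi$ have level $j$. No node of level $j$ occurs in $A_j$ or $A_{j-1}$, and no node of level $j-1$ occurs in $A_{j-1}$. Therefore $A_j(\xi)/L_j(\xi)$ and $A_{j-1}(\xi)/L_{j-1}(\xi)$ are products of factors $1-\zeta/\xi$ with $\zeta$ of lower level and factors $1-\xi/\zeta$ with $\zeta$ of higher level. Each such factor extends analytically to $t=0$, with value $1$.

By (3), $G_\xi$ is analytic near $t=0$, $u=(1,\dots,1)$, and

$$
G_\xi(0,u)=u_\xi^2\cdot(\text{a Laurent monomial in the unknowns of lower level}).
$$

Thus the system (2) holds at $t=0$, $u=(1,\dots,1)$. Its Jacobian in $u$ at this point is triangular, with all diagonal entries equal to $2$. The implicit function theorem gives a real solution for all small $t>0$. ∎

For the upper bound we need the following space. Call $(c_0,\dots,c_5)\in(\mathbf P^1)^6$ *stable* if no three of $c_1,\dots,c_5$ coincide. This is stability for the weights $\mu_0=1/8$ and $\mu_1=\dots=\mu_5=3/8$. No subset of these weights sums to $1$. The group $\mathrm{PGL}_2$ acts freely on stable tuples, and the quotient $M$ is a smooth projective threefold.

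Let $D_{ij}\subset M$ be the divisor $c_i=c_j$, and put
$$D=\sum_{1\le i<j\le5}D_{ij},\qquad D_0=\sum_{i=1}^5D_{0i}.$$
The numbers $(1-\mu_i-\mu_j)^{-1}$ equal $4$ for $i,j\ge1$ and $2$ for $i=0$. As they are integers, the theorem of Deligne and Mostow applies ([8, §§10–11]; see also [14, Theorem 0.2]). It states:

> $M=\Gamma\backslash\mathbb B^3$ for a cocompact lattice $\Gamma$ of automorphisms of the complex unit ball $\mathbb B^3$. The map $\mathbb B^3\to M$ is unramified outside $D\cup D_0$. It has ramification index $4$ along the components of $D$ and $2$ along the components of $D_0$.

**Lemma 3 (Schwarz inequality on $M$).** *Let $\varphi\colon\mathbf P^1\to M$ be a non-constant morphism whose image is not contained in $D\cup D_0$. There are positive integers $e_x$, almost all equal to $1$, such that*

$$
\tfrac7{20}\deg\varphi^*D+\tfrac1{10}\deg\varphi^*D_0\le-4+2\sum_{x\in\mathbf P^1}\Bigl(1-\frac1{e_x}\Bigr). \tag{4}
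$$

*They have the following properties.*

1. *If $\varphi(x)\notin D$ and $\varphi^*D_0$ has even multiplicity at $x$, then $e_x=1$.*
2. *If $\varphi(x)$ lies on exactly one component $D_{ij}$ of $D$, and not on $D_{0i}$, then $e_x$ divides $4$.*

*Proof.* The tensor $(dc_0\wedge\dots\wedge dc_5)^{\otimes5}/\prod_{i<j}(c_i-c_j)^2$ on $(\mathbf P^1)^6$ is $\mathrm{PGL}_2$-invariant. It has double poles along the diagonals and no other zeros or poles. Contracting it with the three vector fields that generate the action gives $5K_M\sim-2(D+D_0)$.

By Selberg's lemma, $\Gamma$ has a torsion-free normal subgroup $\Gamma'$ of finite index. Then $Y=\Gamma'\backslash\mathbb B^3$ is smooth, and $p\colon Y\to M$ is a finite Galois cover. Numerically,

$$
K_Y=p^*\bigl(K_M+\tfrac34D+\tfrac12D_0\bigr)=p^*\bigl(\tfrac7{20}D+\tfrac1{10}D_0\bigr).
$$

Let $\Sigma$ be the normalisation of a component of $\mathbf P^1\times_MY$ dominating $\mathbf P^1$. It is a Galois cover of $\mathbf P^1$, and we let $e_x$ be its ramification index over $x$. The map $\psi\colon\Sigma\to Y$ is non-constant, so $\Sigma$ has genus at least two by Liouville's theorem.

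On $\mathbb B^\ell$ consider the invariant form $\omega_\ell=-\frac{i}{2\pi}\partial\bar\partial\log(1-|z|^2)$. On a smooth compact quotient, $(\ell+1)\omega_\ell$ represents the canonical class. The Schwarz lemma gives $\psi^*\omega_3\le\omega_1$, so $\deg\psi^*K_Y\le2\deg K_\Sigma$. Dividing by the degree of $\Sigma\to\mathbf P^1$ and applying the Riemann–Hurwitz formula gives (4).

Finally, $e_x$ is the order of the monodromy of a small loop around $x$. In case 1, $\varphi(x)$ lies on at most one $D_{0l}$. The monodromy is then an even power of an element of order two. In case 2, $\varphi(x)$ lies on $D_{ij}$ and on at most one $D_{0l}$, with $l\notin\{i,j\}$. These divisors cross normally, so the monodromy is a product of commuting elements of order dividing $4$. ∎

**Theorem 3 (Five solutions need many missing points).** *Every $(n,d)$-family of five forms satisfies $2n+8\le23d$.*

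*Proof.* The inequality for $(n-1,d-1)$ implies the one for $(n,d)$. So by Lemma 1 we may assume that the family is reduced.

Near a point $x\in\mathbf P^1$, regard all the forms as functions of a local coordinate $z$ vanishing at $x$. The vectors

$$
p_0=(-q_1^2,\;Z),\qquad p_i=(C_i,\;1)\quad(1\le i\le5)
$$

are non-zero at $x$. By (1),

$$
\det(p_i,p_j)=C_i-C_j,\qquad \det(p_i,p_0)=q_i^2 .
$$

They define six points of $\mathbf P^1$, which are distinct for general $x$. A change of trivialisation rescales all six points simultaneously. We therefore obtain a morphism $\varphi\colon\mathbf P^1\to M$ whose image is not contained in $D\cup D_0$.

Put

$$
\alpha_x=\sum_{i<j}\operatorname{ord}_x(C_i-C_j),\qquad
\beta_x=\sum_i\operatorname{ord}_x q_i^2,
$$

so that $\sum_x\alpha_x=10d$ and $\sum_x\beta_x=10n$. Let $\alpha'_x$ and $\beta'_x$ be the multiplicities of $\varphi^*D$ and $\varphi^*D_0$ at $x$. Let $\tau_x$ be the largest $\tau$ such that some three of the $C_i$ are congruent modulo $z^\tau$. Clearly $\alpha_x\ge3\tau_x$.

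If $\tau_x=0$, the tuple is stable at $x$, so $\alpha'_x=\alpha_x$ and $\beta'_x=\beta_x$. In general we claim that

$$
\beta'_x\ge\beta_x-5\tau_x. \tag{5}
$$

Let $C_i$ belong to a triple attaining $\tau=\tau_x$. Apply the linear map $(a,b)\mapsto(a-C_ib,\,z^\tau b)$ to all six vectors. Then divide each vector by the largest possible power of $z$. This power is at most $z^\tau$, since the map has determinant $z^\tau$.

The last five points are now $(C_j-C_i)/z^\tau$. At least three of them have finite limits at $x$. No three have the same finite limit, by the maximality of $\tau$. So the new tuple is stable at $x$, and its determinants compute $\alpha'_x$ and $\beta'_x$. The order of each determinant has dropped by at most $2\tau-\tau=\tau$, which proves (5).

Suppose first that $\varphi$ is constant. Then $\beta'_x=0$ for all $x$, so $\beta_x\le5\alpha_x/3$ and $n\le5d/3$. This forces $d\ge1$, and the theorem follows.

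Otherwise Lemma 3 applies. We show that at every point

$$
\tfrac7{20}\alpha'_x+\tfrac1{10}\beta'_x-2\Bigl(1-\frac1{e_x}\Bigr)\ \ge\ \tfrac1{10}\beta_x-\tfrac{23}{20}\alpha_x. \tag{6}
$$

If $\tau_x\ge1$, then by (5) the left side is at least

$$\tfrac1{10}\beta_x-\tfrac12\tau_x-2\ \ge\ \tfrac1{10}\beta_x-\tfrac52\tau_x\ \ge\ \tfrac1{10}\beta_x-\tfrac56\alpha_x,$$

which suffices. If $\tau_x=0$, then (6) says that $1-1/e_x\le\frac34\alpha_x$. There are three cases.

- If $\alpha_x=0$, then $e_x=1$ by property 1, because $\beta_x$ is even.
- If $\alpha_x=1$, exactly one difference $C_i-C_j$ vanishes at $x$, and its zero is simple. By Lemma 1, $q_i$ and $q_j$ do not both vanish at $x$. So $c_0$ differs from $c_i=c_j$ there, and $e_x\le4$ by property 2.
- If $\alpha_x\ge2$, the inequality is trivial.

Summing (6) over $x$ and using (4) gives $-4\ge n-\frac{23}2d$. ∎

**Theorem 4 (The exact number of solutions).** *If $k<(2n+31)/23$, then $N(n,k)\le4$. If also $k\ge3$, then $N(n,k)=4$.*

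*Proof.* Apply Theorem 3 with $d=k-1$, and then Theorem 2 with monotonicity in $k$. ∎

**Example 2 (Ten solutions from $3n/2$ points).** Take six nodes in $(-1,1)$. Let $Z$ be the monic polynomial vanishing at them, and put $y_i=|Z'(x_i)|$. Values $w_i$ are interpolated in degree at most $4$ exactly when $\sum w_i/Z'(x_i)=0$. So there are $\frac12\binom63=10$ solutions. Composing with $T_e$ gives $N(4e,2e+1)\ge10$. Hence the range of $k$ in Theorem 4 is optimal up to a constant factor.

**Remark 1 (A small adaptive node).** Besides the nodes, two solutions have equal absolute values at no more than $k-1$ points. So in the range of Theorem 4, any $6k-5$ further points contain one that separates all the solutions. For example, after querying $0,1,\dots,2n-k$, the single adaptive query can be chosen among the next $6k-5$ integers. For fixed $k$ and rational polynomials, it can be found in polynomial time by [1, Theorem 2].

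## 5 The case of $2n-1$ points

Let $q_1,\dots,q_4$ be an $(n,1)$-family, so that $m=2n-1$. By Lemmas 1 and 2, it is reduced and the $C_i$ span the space of linear forms. Hence there is a vector $\lambda\ne0$, unique up to scale, with $\sum\lambda_i=0$ and $\sum\lambda_iC_i=0$. At least three of the $\lambda_i$ are non-zero, because the $C_i$ are distinct.

By (1), the curve $q=(q_1:\dots:q_4)$ lies on the quadric
$$X_0=\Bigl\{\sum\lambda_iz_i^2=0\Bigr\}\subset\mathbf P^3.$$
This quadric is smooth, or it is a cone with vertex at a coordinate point. It contains the eight points $v=(\pm1:\pm1:\pm1:\pm1)$. Put $\chi(v)=v_1v_2v_3v_4$, and call $v$ *even* if $\chi(v)=1$ and *odd* otherwise.

Let $X$ be obtained from $X_0$ by resolving the vertex, if there is one, and blowing up the eight points. Denote the exceptional curves over these points by $E_v$. Write the hyperplane class as $H=H_1+H_2$, where $H_1$ is the class of a ruling. Then $H_1^2=H_2^2=0$ and $H_1H_2=1$, and the classes $H_1,H_2,E_v$ form a basis of $\operatorname{Pic}X$. For a cone, $H_2-H_1$ is the class of the curve over the vertex.

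As $x$ varies in $\mathbf P^1$, the curves

$$
\bigl\{z:\ (z_1^2,\dots,z_4^2)\in\operatorname{span}\{(1,1,1,1),\ (C_1(x),\dots,C_4(x))\}\bigr\}
$$

form a pencil of quadric sections of $X_0$. Its base points are the eight points $v$, and they are simple. So the pencil defines a fibration $X\to\mathbf P^1$ with fibre class $F=2H-\sum E_v=-K_X$.

When the values $C_i(x)$ are distinct, at most one coordinate vanishes at each point of the fibre. The Jacobian criterion then shows that the fibre is a smooth curve of genus one. Thus $X$ is a relatively minimal rational elliptic surface with at most six singular fibres. The curves $E_v$ are sections, and by (1) the curve $q$ lifts to another section $P$.

Write
$$P=aH_1+bH_2-\sum_v\nu_vE_v,\qquad \delta=a-b.$$
We have $a+b=P\cdot H=n$, and $P\cdot F=1$ gives $\sum\nu_v=m$. Each of the $m$ nodes is mapped by $q$ to some $v$, and contributes at least one to $\nu_v=P\cdot E_v$. Hence $\nu_v$ is exactly the number of nodes mapped to $v$.

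Put
$$s=\sum_v\nu_v\chi(v),\qquad \varepsilon_{ij}=\sum_v\nu_vv_iv_j.$$
The integer $s$ is odd. After changing the sign of $q_1$ if necessary, we may assume $s\ge1$. Each of $q_i\pm q_j$ vanishes at no more than $n$ of the $2n-1$ nodes, so $\varepsilon_{ij}=\pm1$. The eight functions $1$, $v_iv_j$ and $\chi$ are the characters of the group $\{\pm1\}^4/\pm1$. Fourier inversion gives

$$
8\nu_v=m+\sum_{i<j}\varepsilon_{ij}v_iv_j+s\chi(v). \tag{7}
$$

**Theorem 5 (A sum of two squares).** *If an $(n,1)$-family of four forms exists, then $4n+1=s^2+(2\delta)^2$.*

*Proof.* By (7) and Parseval's identity, $8\sum\nu_v^2=m^2+6+s^2$. Since $K_X\cdot P=-1$, adjunction gives $P^2=-1$. Therefore

$$
-8=8\Bigl(2ab-\sum\nu_v^2\Bigr)=4n^2-4\delta^2-(2n-1)^2-6-s^2,
$$

which is the claim. ∎

**Example 3 (Four cubics on five nodes).** In the notation of Example 2, take five nodes and let the ratios $y_i/|Z'(x_i)|$ be $1,1,1,1,2$. Up to a global sign, there are four signed sums of these numbers equal to zero. So $N(3,2)\ge4$, in agreement with $13=3^2+2^2$.

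From now on, assume that the forms and the nodes are real. Then $X$, $P$ and all $E_v$ are defined over $\mathbf R$. Take $E_{(1:1:1:1)}$ as the zero section. A non-trivial even sign change of the coordinates fixes only points with two vanishing coordinates. It therefore acts freely on each smooth fibre, and so acts as a translation of order two. Consequently, the four even sections $E_v$ cut out exactly the $2$-torsion of every smooth fibre.

Let $U\subset\mathbf P^1(\mathbf R)$ be the set of points with smooth fibre. For a real section $B$ and $x\in U$, the point $2B(x)$ lies in the identity component of the real fibre. Identify this circle group with $\mathbf R/\mathbf Z$, continuously on each arc of $U$. We obtain a real-analytic map $\theta_B\colon U\to\mathbf R/\mathbf Z$, which is additive in $B$. It vanishes exactly where $B$ meets an even $E_v$. Its total variation

$$
V(B)=\int_U|d\theta_B|
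$$

is subadditive and satisfies $V(jB)=|j|V(B)$ for $j\in\mathbf Z$.

We use the following theorem of Ulmer and Urzúa [13, §1.3 and §7]. Consider a non-constant elliptic surface over a curve of genus $g$, with $\sigma$ singular fibres and Hodge bundle of degree $h$. The *Betti leaves* are the local sections whose elliptic logarithm is a constant real combination of the periods. The theorem says that a non-torsion section is tangent to a Betti leaf over at most $2g-2-h+\sigma$ points. For $X$ we have $g=0$, $h=1$ and $\sigma\le6$, so there are at most three such points.

**Lemma 4 (Real intersections and variation).** *Let $B$ be a real section other than the even $E_v$.*

1. *If $B$ meets no even $E_v$, then $V(B)\le9$.*
2. *$B$ meets the even $E_v$ over at most $V(B)+18$ real points.*

*Proof.* If $B$ is torsion, then $\theta_B$ is locally constant. It is non-zero because $2B\neq0$, and both claims follow.

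Suppose that $B$ is not torsion. Along $U$, an elliptic logarithm of $2B$ is $\theta_B$ times the real period. So at a critical point of $\theta_B$ the section $2B$ is tangent to a Betti leaf, and there are at most three critical points. Remove them, and the points with singular fibre, from $\mathbf P^1(\mathbf R)$. We have removed at most nine points, and at most nine arcs remain, on each of which $\theta_B$ is strictly monotone.

On such an arc, the variation is at most $1$ if $\theta_B$ has no zero. In any case, the number of zeros is at most the variation plus $1$. Summing over the arcs, and counting the removed points for claim 2, proves the lemma. ∎

**Theorem 6 (Solutions from $2n-1$ points).** *Let $n\ge2$. If $n\ge205$, or if $4n+1$ is not a sum of two squares, then $N(n,2)=3$.*

*Proof.* By Example 1 and Theorem 5, it suffices to show that a real family of four forms has $n\le204$.

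Summing a real divisor in the group law of the generic fibre gives a real section. This operation is additive and depends only on the divisor class. It sends each section to itself, and it sends vertical divisors (those supported in fibres) to zero. We use it to extend $V$ to classes of real divisors.

We have $V(E_v)=0$ for even $v$, and $V(E_v)\le9$ for odd $v$ by Lemma 4. Next we show that

$$
V\bigl(\delta(H_1-H_2)\bigr)\le18|\delta|. \tag{8}
$$

If $X_0$ is a cone, then $H_2-H_1$ is vertical. If $X_0$ is smooth and complex conjugation exchanges its rulings, then $\delta=0$, because $P$ is real.

In the remaining case, fix an odd $v$. The two lines of $X_0$ through $v$ are real. Consider the one of class $H_i$.

- If it contains none of the other seven points, its strict transform is a section of class $H_i-E_v$ that meets no even exceptional curve.
- Otherwise it contains exactly one more point $v'$. Its strict transform is then vertical, and $H_i-E_v$ is the sum of this vertical class and $E_{v'}$.

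Either way $V(H_i-E_v)\le9$, and (8) follows.

The plane $z_i=v_iv_jz_j$ contains four of the eight points. So the classes $H-\sum_{v_i=v_j}E_v$ and $H-\sum_{v_i=-v_j}E_v$ are effective and have degree $0$ on $F$. Hence they are vertical, and so is their difference $\sum_vv_iv_jE_v$. Using (7) and $2H=F+\sum E_v$, we find that modulo vertical classes

$$
8P\equiv4\delta(H_1-H_2)+\sum_v\bigl(1-s\chi(v)\bigr)E_v .
$$

Therefore $8V(P)\le72|\delta|+36(1+s)$. By Theorem 5,

$$
V(P)\le\tfrac92\bigl(1+s+2|\delta|\bigr)\le\tfrac92\bigl(1+\sqrt{8n+2}\bigr).
$$

On the other hand, $P$ meets the even sections over $(m+s)/2\ge n$ nodes, and all of these are real. Lemma 4 gives

$$
n\le\tfrac{45}2+\tfrac92\sqrt{8n+2},
$$

which fails for $n\ge205$. ∎

**Remark 2 (What remains open).** All our upper bounds apply to rational polynomials and rational nodes, which is the main setting of [1]. The constructions of three and four solutions in every degree use real nodes, and we do not know whether rational nodes attain these numbers for large $n$. We have also not determined $N(n,2)$ for the finitely many $n$ left out by Theorem 6. Finally, the least $\gamma$ such that more than $\gamma n$ nodes always leave at most four solutions satisfies $3/2\le\gamma\le44/23$. Its exact value is unknown.
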